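# The Cost of Binary and Myopic Strategies in High-Frequency Trading under Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power and logarithmic utility in the geometric fractional Brownian market with Hurst parameter $H\neq1/2$, $n$ equidistant trading dates and investment fractions in $[0,1]$. Dolinsky showed that the logarithm of the optimal certainty equivalent grows like $n^{1-H}$, and that a binary strategy attains this rate. We prove that every binary strategy falls short of the optimum by at least order $n^{1-3H}$, and we find the sharp constant. Hence binary strategies can secure asymptotically the full certainty equivalent if and only if $H>1/3$. Allowing $K-1$ intermediate fractions divides the least loss by $K^2$, asymptotically and uniformly in $K$. We also compute the exact asymptotic losses of Dolinsky's strategy and of the myopic strategy, and the second term in the expansion of the value.

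## 1. Introduction and Main Results

Let $B^H$ be a fractional Brownian motion, that is, a continuous centered Gaussian process with $B^H_0=0$ and $\mathbb E(B^H_t-B^H_s)^2=|t-s|^{2H}$. Throughout, $H\in(0,1)$ and $H\ne1/2$. The increments of $B^H$ are then correlated, and a price driven by it admits arbitrage in continuous time [14]. On a grid of $n$ dates the achievable gain is finite, but it grows with $n$. This growth was determined in [9] for a local mean–variance criterion, and in [5], by means of [6], for exponential utility.

Our starting point is the power-utility problem of [5, Section 1.3]. A risky asset with price $S_t=\exp(B_t^H-t^{2H}/2)$ is observed and traded at the times $0,1/n,\dots,1$, and cash earns no interest. Let $Y_i$ be the log return over the $i$th period and $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$. A strategy is a sequence of $\mathcal F_{i-1}$-measurable fractions of wealth $\pi_i\in[0,1]$, $1\le i\le n$. The log return of terminal wealth is
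$$L^\pi=\sum_{i=1}^n h_{\pi_i}(Y_i),\qquad h_\theta(y):=\log(1-\theta+\theta e^y).$$
Write $\mathcal E_t[Z]=t^{-1}\log\mathbb E[e^{tZ}]$ for $t\ne0$, and $\mathcal E_0=\mathbb E$. Fix $p<1$, so that the relative risk aversion is $1-p$, and set
$$J_n(\pi):=\mathcal E_p[L^\pi],\qquad G_n:=\sup_\pi J_n(\pi).$$
The certainty equivalent per unit of initial wealth is $e^{J_n(\pi)}$. We call a sequence of strategies *efficient* if its certainty equivalent is asymptotic to the optimal one, that is, if $G_n-J_n(\pi^n)\to0$.

By [5, Theorem 1.3], $G_n\sim a_Hn^{1-H}$ for an explicit $a_H>0$. The same rate is attained by the *sign rule*, which is fully invested when the forecast of the next increment of $B^H$ is positive and holds cash otherwise. The error bound obtained there is $O(1+n^{1-2H})$, which does not decide efficiency for any $H$. That paper notes that exact optimizers may use interior fractions and intertemporal hedging. We determine what each of these is worth.

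### 1.1. Forecasts and Asymptotic Constants

Let $(X_j)_{j\in\mathbb Z}$ be fractional Gaussian noise, with covariance $\rho(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$. By self-similarity we may write
$$Y_i=\delta X_i-\delta^2e_i,\qquad \delta:=n^{-H},\qquad e_i:=\tfrac12\big(i^{2H}-(i-1)^{2H}\big).$$
Put $m_i=\mathbb E[X_i\mid\mathcal F_{i-1}]$, $\varepsilon_i=X_i-m_i$ and $v_i=\operatorname{Var}(\varepsilon_i)$. The $\varepsilon_i$ are independent, and
$$X_j=\sum_{l=1}^j\psi_{j,l}\varepsilon_l,\qquad\psi_{j,j}=1,$$
with deterministic coefficients. The hedging demand will be described by
$$\Theta_i:=\sum_{j=i+1}^n\psi_{j,i}\,\mathbb P(m_j>0\mid\mathcal F_{i-1}).$$

We also need the stationary versions of these objects. Let $\mathcal G_k=\sigma(X_j:j\le k)$, $\bar m_k=\mathbb E[X_k\mid\mathcal G_{k-1}]$ and $\bar\varepsilon_k=X_k-\bar m_k$. The Wold decomposition reads $X_k=\sum_{l\ge0}\psi_l\bar\varepsilon_{k-l}$, with $\psi_0=1$. The variance $\nu\in(0,1)$ of $\bar\varepsilon_0$ is the geometric mean of the spectral density, and $v_i\downarrow\nu$; see [2, Chapter 5] and [5]. Set
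$$a_H=\sqrt{\frac{1-\nu}{2\pi}},\qquad\kappa=\frac1{\sqrt{2\pi(1-\nu)}}.$$
Thus $\kappa$ is the density of $\bar m_0$ at zero. For $H<1/2$ we have $\sum_{k\ge1}|\psi_k|=1$ by Lemma 2.1 below, and we define
$$\Theta=\sum_{k\ge1}\psi_k\,\mathbb P(\bar m_k>0\mid\mathcal G_{-1}),\qquad\chi=\operatorname{Var}(\Theta\mid\bar m_0=0),$$
$$\Delta=\bar\varepsilon_0\mathbf 1_{\{\bar m_0>0\}}+\sum_{k\ge1}\big(\mathbb E[\bar m_k^+\mid\mathcal G_0]-\mathbb E[\bar m_k^+\mid\mathcal G_{-1}]\big),\qquad\sigma^2=\mathbb E[\Delta^2].$$

### 1.2. Main Results

We begin with the lower bound. For $K\ge1$, let $G_n^K$ be the supremum of $J_n(\pi)$ over all sets $\{0,1\}\subset A\subset[0,1]$ with at most $K+1$ elements and all $A$-valued strategies $\pi$. In particular, $G_n^1$ is the value of the best binary strategy, however it depends on the past.

**Theorem 1.1.** *Let $H\neq1/2$ and $p<1$. As $n\to\infty$, uniformly in $K\ge1$,*
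$$G_n-G_n^K=(1+o(1))\,\frac{\kappa\nu^2(1-p)^2}{24K^2}\,n^{1-3H}.$$

So efficient binary strategies exist if and only if $H>1/3$. For $H<1/3$, the certainty equivalent of every binary strategy is at most $\exp(-cn^{1-3H})$ times the optimal one, for some $c>0$ and all large $n$. Efficiency is possible with $K_n+1$ fractions, including $0$ and $1$, if and only if $K_n^2/n^{1-3H}\to\infty$.

Next we examine three concrete strategies. The sign rule is $\widehat\pi_i=\mathbf 1_{\{m_i>0\}}$. The *myopic rule* $\widetilde\pi_i$ maximizes the conditional expected utility of the gross portfolio return over period $i$ alone. The *corrected rule* $\pi_i^\circ$ is the point of $[0,1]$ nearest to
$$\frac{m_i/\delta-e_i+v_i/2+pv_i\Theta_i}{(1-p)v_i}.$$

**Theorem 1.2.** *Let $p<1$.*

*(i) If $H<1/2$, then*
$$\frac{G_n-J_n(\widehat\pi)}{n^{1-3H}}\to\kappa\nu^2\Big(\frac{(1-p)^2}{24}+\frac{p^2\chi}2\Big),\qquad\frac{G_n-J_n(\widetilde\pi)}{n^{1-3H}}\to\kappa\nu^2\Big(\frac{p^2}{8}+\frac{p^2\chi}2\Big),$$
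*whereas $G_n-J_n(\pi^\circ)=O(n^{1-5H})$.*

*(ii) If $H>1/2$, then*
$$\frac{G_n-J_n(\widehat\pi)}{n^{H-1}}\to\frac{\kappa H^2}{2(4H-1)},\qquad\frac{G_n-J_n(\widetilde\pi)}{n^{-H}}\to\frac{\kappa\nu p^2}{8}.$$

In particular, the sign rule is efficient exactly when $H>1/3$. The same is true of the myopic rule if $p\ne0$, although it uses all fractions. The corrected rule is efficient for $1/5<H<1/2$.

### 1.3. Second-Order Extension

The last result identifies the next term of the value.

**Theorem 1.3.** *Let $p<1$. If $H>1/2$, then*
$$G_n=a_Hn^{1-H}+\frac{p-2}8+o(1).$$
*If $H<1/2$, then $\sigma^2>0$ and*
$$G_n=a_Hn^{1-H}+\frac{p\sigma^2}{2}\,n^{1-2H}+o(n^{1-2H}).$$
*If $H<1/2$ and $p=0$, then more precisely*
$$G_n=a_Hn^{1-H}+\Big(\frac{\kappa\nu^2}{24}+o(1)\Big)n^{1-3H}-\frac14+o(1).$$

Hence the remainder $O(1+n^{1-2H})$ in the expansion [5, (3.6)] of $G_n$ cannot be improved, except when $p=0$ and $H<1/2$.

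Several tools below are borrowed. The notation and the use of Gaussian concentration follow [5]. Identity (2.8) is a multiplicative form of the performance-difference identity of dynamic programming; see [11]. The factor $K^{-2}$ comes from the classical quantization error of the uniform law [8]. The sign argument in Lemma 2.1 is in the spirit of reflection positivity [10], and uses the complete monotonicity of $|\rho|$ at positive lags; see [12]. Myopic strategies were analyzed in [7] for a different model, in which a fractional process drives the coefficients of a diffusion. The hedging demand goes back to [13].

## 2. Dynamic Programming and One-Step Estimates

We regard $\mathcal F_n$-measurable variables as functions of $(\varepsilon_1,\dots,\varepsilon_n)$ and write $\partial_l=\partial/\partial\varepsilon_l$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $H$ and $p$. Bounds on random variables hold pointwise unless a norm is indicated, and $n$ is large. Put
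$$\omega:=n^{-\min(H,1-H)},\qquad b_l:=\delta\sum_{j=l}^n|\psi_{j,l}|\ \ge\delta .$$

### 2.1. Innovation Coefficients

**Lemma 2.1.** *(a) For $j>l$, the coefficient $\psi_{j,l}$ has the sign of $H-\frac12$, and $|\psi_{j,l}|$ is nonincreasing in $j$. Moreover, $c\le|\psi_{l+1,l}|\le C$, and $\psi_{l+k,l}\to\psi_k$ as $l\to\infty$.*

*(b) If $H<1/2$, then $|\psi_{l+k,l}|\le|\psi_k|$ and $\sum_{k\ge1}\psi_k=-1$, so that $b_l\le2\delta$. If $H>1/2$, then $\sum_{l\le n}v_lb_l^2=1$.*

*(c) For $i\le n$, we have $\sum_{l\le i}|\psi_{i,l}|b_l\le C\omega$ and $\delta e_i\le C\omega$. In particular, $b_i\le C\omega$.*

*Proof.* (a) For $k\ge1$,
$$\rho(k)=H(2H-1)\int_{-1}^1(1-|s|)(k+s)^{2H-2}\,ds.$$
Writing $t^{2H-2}$ as a Laplace transform gives $\rho(k)=\pm\int_{(0,1)}z^k\mu(dz)$, where $\mu$ is a nonzero positive measure and the sign is that of $H-\frac12$.

Write $\varepsilon_l=\sum_{r=0}^{l-1}\alpha_rX_{l-r}$, with $\alpha_0=1$. The prediction-error polynomial $\alpha(z)=\sum_r\alpha_rz^r$ has no zeros in the closed unit disc [15, Theorem 11.4.1], so it is positive on $[0,1]$. Since
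$$v_l\psi_{l+k,l}=\operatorname{Cov}(X_{l+k},\varepsilon_l)=\pm\int z^k\alpha(z)\,\mu(dz),\qquad k\ge1,$$
the claims on sign and monotonicity follow, and $\psi_{l+1,l}\neq0$.

Finite-past innovations, shifted to time zero, converge in $L^2$ to $\bar\varepsilon_0$. Hence $\psi_{l+k,l}\to\psi_k$, and $|\psi_k|$ is nonincreasing for $k\ge1$. As $X$ is not white noise, $\psi_1\ne0$. This gives the bounds on $\psi_{l+1,l}$.

(b), (c) Let $H<1/2$. Distinct $X_j$ are negatively correlated. Conditioning on one more variable $X_r$ subtracts
$$\operatorname{Cov}(X_j,X_r)\operatorname{Cov}(X_k,X_r)/\operatorname{Var}(X_r)$$
from $\operatorname{Cov}(X_j,X_k)$, all moments being conditional on the variables used so far. By induction, conditional covariances of distinct variables are nonpositive and decrease as the conditioning set grows. Therefore
$$v_l\psi_{l+k,l}=\operatorname{Cov}(X_k,X_0\mid X_{-1},\dots,X_{1-l})\downarrow\nu\psi_k,$$
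and $v_l\ge\nu$ gives $|\psi_{l+k,l}|\le|\psi_k|$.

The Wold function $\Psi(z)=\sum_{k\ge0}\psi_kz^k$ is outer, so it is positive on $[0,1)$. Thus $\sum_{k\ge1}|\psi_k|\le1$. Then $\nu\Psi(1)^2=\sum_{k\in\mathbb Z}\rho(k)=0$, which proves (b). Part (c) follows, since $\omega=\delta$ and $e_i\le1/2$.

Let $H>1/2$. By (a), $\delta\sum_{j\le n}X_j=\sum_lb_l\varepsilon_l$, and this variable has variance one. Its covariance with $X_i$ is
$$\sum_{l\le i}\psi_{i,l}v_lb_l=\delta\sum_{j\le n}\rho(i-j)\le Cn^{H-1}.$$
Finally, $\delta e_i\le Hn^{H-1}$. ∎

For $i\ge2$ we often use the coordinates $(\varepsilon_1,\dots,\varepsilon_{i-2},x)$ on $\mathcal F_{i-1}$, where $x=m_i$. Then $\partial_x=\psi_{i,i-1}^{-1}\partial_{i-1}$. Let $\mathcal C_i$ be the class of $\mathcal F_{i-2}$-measurable functions $g$ with
$$|g|\le C,\qquad|g(\varepsilon)-g(\varepsilon')|\le C\sum_{l\le i-2}|\psi_{i,l}|\,|\varepsilon_l-\varepsilon_l'|.$$
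Up to a change of $C$, this class is closed under sums and products.

For $j>i$, the conditional law of $m_j$ given $\mathcal F_{i-1}$ is Gaussian, with variance at least $\nu\psi_{j,j-1}^2\ge c$ and mean
$$\mu_{ij}=qx+\sum_{l\le i-2}(\psi_{j,l}-q\psi_{i,l})\varepsilon_l,\qquad q=\frac{\psi_{j,i-1}}{\psi_{i,i-1}}.\tag{2.1}$$
By Lemma 2.1(a), $q\in[0,1]$ and $|\psi_{j,l}-q\psi_{i,l}|\le|\psi_{i,l}|$. Let $\Theta_i^0$ be the value of $\Theta_i$ at $x=0$, and put $\Theta_1^0=\Theta_1$. We have $|\delta\Theta_i|\le b_i$ and, for $i\ge2$,
$$|\partial_x(\delta\Theta_i)|\le Cb_i,\qquad\delta\Theta_i^0/b_i\in\mathcal C_i.\tag{2.2}$$

### 2.2. Changes of Measure

Let $\nu\le v\le1$, and let $\lambda:\mathbb R\to\mathbb R$ be $b$-Lipschitz with $b\le C$. The *tilt* of $N(0,v)$ by $\lambda$ is the probability law proportional to $e^{\lambda}N(0,v)$. It has three properties.

1. By monotonicity of likelihood ratios, it lies stochastically between $N(-bv,v)$ and $N(bv,v)$. Its quantiles therefore differ from those of $N(0,v)$ by at most $b$.
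2. Its density differs from that of $N(0,v)$ by $O(b)$, both uniformly and in $L^1$. Indeed, $|e^{\lambda(z)-\lambda(0)}-1|\le b|z|e^{b|z|}$.
3. By integration by parts, its mean is $v$ times its expectation of $\lambda'$.

Call a law $Q$ on $\mathcal F_n$ *regular* if, for each $l$, the conditional law of $\varepsilon_l$ given $\mathcal F_{l-1}$ is a tilt of $N(0,v_l)$ by a $|p|b_l$-Lipschitz function. Applying the first property successively, we can couple $Q$ and $\mathbb P$ so that
$$|\varepsilon_l^Q-\varepsilon_l^{\mathbb P}|\le|p|b_l\quad\text{for all }l.\tag{2.3}$$
The same holds for their conditional laws given any $\mathcal F_i$. We write $\mathcal E_t^Q$ for $\mathcal E_t$ computed under $Q$.

**Lemma 2.2.** *Let $Q$ be regular and $t\in\mathbb R$. For $2\le i\le n$, let $w_i\in[0,\delta]$ be constants, let $g_i\in\mathcal C_i$, and let $r_i$ be $\mathcal F_{i-1}$-measurable with*
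$$0\le r_i\le C\omega,\qquad\big|\mathbb E^Q[r_i\mid\mathcal F_{i-2}]-w_ig_i\big|\le C\omega w_i.$$
*Then, with an error constant that may also depend on $t$,*
$$\mathcal E^Q_t\Big[\sum_{i\ge2} r_i\Big]=\sum_{i\ge2}w_i\mathbb E[g_i]+O\Big(\omega\sum_{i\ge2}w_i\Big).$$

*Proof.* Put $W=\sum_iw_ig_i$ and $w=\sum_iw_i$. Under the coupling (2.3), the two values of $W$ differ by at most
$$C\sum_iw_i\sum_{l\le i}|\psi_{i,l}|b_l\le C\omega w.$$
Since $w_i\le\delta$, the squared Lipschitz constant of $W$ is at most
$$C\sum_l\Big(\sum_{i\ge l}w_i|\psi_{i,l}|\Big)^2\le C\sum_lb_l\sum_{i\ge l}w_i|\psi_{i,l}|\le C\omega w.$$
Gaussian concentration [1, Theorem 5.5] states that $\log\mathbb E[e^{s(f-\mathbb Ef)}]\le s^2\ell^2/2$ for an $\ell$-Lipschitz function $f$ of a standard Gaussian vector. Together with Jensen's inequality, it gives $\mathcal E_s^Q[W]=\mathbb E[W]+O(\omega w)$ for each fixed $s$.

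Let $\bar r_i=\mathbb E^Q[r_i\mid\mathcal F_{i-2}]$. Then $\sum_i\bar r_i=W+O(\omega w)$, which settles the case $t=0$. The variables $r_i-\bar r_i$ are bounded martingale differences under $Q$, with conditional variances at most $C\omega w_i$. Hence
$$\log\mathbb E^Q\big[e^{2t\sum_i(r_i-\bar r_i)}\big]\le C\omega w.$$
The Cauchy–Schwarz inequality now gives $\log\mathbb E^Q[e^{t\sum_ir_i}]\le t\,\mathbb E[W]+O(\omega w)$. Jensen's inequality gives the reverse bound. ∎

### 2.3. The Bellman Recursion

Set $u_n=0$ and
$$\Phi_i(\theta)=\mathcal E_p\big[h_\theta(Y_i)+u_i\mid\mathcal F_{i-1}\big],\qquad u_{i-1}=\max_{\theta\in[0,1]}\Phi_i(\theta).$$
Let $\mathbb E_i^\theta$ denote integration in $\varepsilon_i$ against the tilt of $N(0,v_i)$ by $p(h_\theta(Y_i)+u_i)$. Put
$$R_\theta(y)=\partial_\theta h_\theta(y)=\frac{e^y-1}{1-\theta+\theta e^y}.$$
Since $\partial_\theta R_\theta=-R_\theta^2$,
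$$\Phi_i'(\theta)=\mathbb E_i^\theta[R_\theta(Y_i)],\qquad\Phi_i''(\theta)=-\Phi_i'(\theta)^2-(1-p)\operatorname{Var}_i^\theta(R_\theta(Y_i))<0.\tag{2.4}$$
So $\Phi_i$ has a unique maximizer $\theta_i^*$.

We use the envelope theorem [4]: the maximum over a compact interval of a $C^1$ function with a unique maximizer is $C^1$ in the parameter, and its gradient is the partial gradient at the maximizer. By backward induction, each $u_i$ is $C^1$ with bounded gradient, which justifies the differentiations above, and
$$\partial_lu_{i-1}=\mathbb E_i^{\theta_i^*}\big[\delta\psi_{i,l}h'_{\theta_i^*}(Y_i)+\partial_lu_i\big],\qquad l<i.\tag{2.5}$$
For a strategy $\pi$, let $Q^\pi$ be the law with transition kernels $\mathbb E_i^{\pi_i}$. Iterating (2.5) gives
$$\partial_lu_i=\delta\sum_{j>i}\psi_{j,l}\,\mathbb E^{Q^{\theta^*}}\big[h'_{\theta_j^*}(Y_j)\mid\mathcal F_i\big],\qquad l\le i.\tag{2.6}$$
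As $0\le h_\theta'\le1$, we conclude that
$$|\partial_l(h_\theta(Y_i)+u_i)|\le b_l,\qquad l\le i.\tag{2.7}$$
In particular, every $Q^\pi$ is regular.

Define the residuals $r_i^\pi=u_{i-1}-\Phi_i(\pi_i)\ge0$. The product of the one-step densities telescopes:
$$\frac{dQ^\pi}{d\mathbb P}=\exp\Big(p\Big(L^\pi-u_0+\sum_ir_i^\pi\Big)\Big).$$
For $p\ne0$ it follows that $J_n(\pi)=u_0-\mathcal E_{-p}^{Q^\pi}[\sum_ir_i^\pi]$. For $p=0$ the same formula follows from the tower property. Thus $G_n=u_0$, and
$$G_n-J_n(\pi)=\mathcal E_{-p}^{Q^\pi}\Big[\sum_{i=1}^nr_i^\pi\Big].\tag{2.8}$$

### 2.4. The One-Step Problem

Define
$$y_i(\theta):=\delta\big(e_i-v_i/2+(1-p)v_i\theta-pv_i\Theta_i^0\big),$$
so that $y_i(\theta)=\delta e_i+O(b_i)$. Let $I=[-C_1\omega,C_1\omega]$, where $C_1=C_1(H,p)$ is sufficiently large.

**Lemma 2.3.** *If $m_i\le-C_1\omega$, then $\Phi_i'(0)<0$. If $m_i\ge C_1\omega$, then $\Phi_i'(1)>0$. For $m_i\in I$ and $\theta\in[0,1]$,*
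$$\Phi_i''(\theta)=-(1-p)v_i\delta^2(1+O(\omega)),\tag{2.9}$$
$$\partial_x\Phi_i'(\theta)=\delta(1+O(\omega))\qquad(i\ge2),\tag{2.10}$$
$$\Phi_i'(\theta)=\delta\big(m_i-y_i(\theta)+O(\omega b_i)\big).\tag{2.11}$$
*All of this also holds for the myopic objective, with $u_i$ and $\Theta_i^0$ replaced by zero.*

*Proof.* *Large forecasts.* We have $\Phi_i'(0)=\mathbb E_i^0[e^{Y_i}]-1$ and $\Phi_i'(1)=1-\mathbb E_i^1[e^{-Y_i}]$. By (2.7) and stochastic domination,
$$\mathbb E_i^\theta[e^{\pm Y_i}]\le\exp\big(\pm\delta(m_i-\delta e_i)+|p|\delta b_i+\delta^2/2\big).$$
Lemma 2.1(c) gives the first two claims. In particular, $\theta_i^*=\mathbf 1_{\{m_i>0\}}$ when $m_i\notin I$.

*Second derivatives.* Let $m_i\in I$. Under $\mathbb E_i^\theta$ we can write $Y_i=\delta(\xi+O(\omega))$, with $\xi\sim N(0,v_i)$. Uniformly in $\theta$,
$$R_\theta(y)=y+(\tfrac12-\theta)y^2+O(|y|^3e^{|y|}),\qquad e^{-|y|}\le R_\theta'(y)\le e^{|y|}.\tag{2.12}$$
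Hence $R_\theta(Y_i)$ has mean $O(\delta\omega)$ and variance $v_i\delta^2(1+O(\omega))$, and (2.4) gives (2.9). Next,
$$\partial_x\Phi_i'(\theta)=\delta\,\mathbb E_i^\theta[R_\theta'(Y_i)]+p\operatorname{Cov}_i^\theta\big(R_\theta(Y_i),\,\partial_x(h_\theta(Y_i)+u_i)\big).$$
The first term is $\delta(1+O(\delta))$. The second is $O(\delta b_{i-1})$, by (2.7) and Lemma 2.1(a). This proves (2.10).

*The hedging term.* By (2.6),
$$\mathbb E_i^\theta[\partial_iu_i]=\delta\sum_{j>i}\psi_{j,i}\,\mathbb E^Q[h'_{\theta_j^*}(Y_j)\mid\mathcal F_{i-1}],$$
where $Q$ is the regular law that uses $\theta$ at step $i$ and $\theta^*$ at the other steps. If $m_j\notin I$, then $h'_{\theta_j^*}(Y_j)=\mathbf 1_{\{m_j>0\}}$.

The coupling (2.3) changes $m_j$ by $O(\omega)$, by Lemma 2.1(c). Under $\mathbb P$, the conditional density of $m_j$ given $\mathcal F_{i-1}$ is bounded by $C$. So each conditional expectation above equals $\mathbb P(m_j>0\mid\mathcal F_{i-1})+O(\omega)$. Using (2.2) and $m_i\in I$, we obtain
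$$\mathbb E_i^\theta[\partial_iu_i]=\delta\Theta_i^0+O(\omega b_i).$$

*The first derivative.* Since $|h_\theta'(y)-\theta|\le|y|/4$, the formula for the mean of a tilt gives
$$\mathbb E_i^\theta[\varepsilon_i]=pv_i\delta(\theta+\Theta_i^0)+O(\omega b_i).$$
Also $\mathbb E_i^\theta[Y_i^2]=\delta^2(v_i+O(\omega))$. Inserting these into (2.12) gives
$$\Phi_i'(\theta)=\delta\big(m_i-\delta e_i+pv_i\delta(\theta+\Theta_i^0)+(\tfrac12-\theta)v_i\delta+O(\omega b_i)\big),$$
which is (2.11). In the myopic case the proof is the same, without the hedging term. ∎

Let $i\ge2$, and fix $\varepsilon_1,\dots,\varepsilon_{i-2}$. By the lemma and concavity, for each $\theta$ the function $x\mapsto\Phi_i'(\theta)$ has a unique zero $x_i(\theta)$, which lies in $I$. The implicit function theorem and (2.9)–(2.11) give
$$x_i'(\theta)=(1-p)v_i\delta(1+O(\omega)),\qquad x_i(\theta)=y_i(\theta)+O(\omega b_i),\tag{2.13}$$
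$$\Phi_i'(\theta)=\delta\,(x-x_i(\theta))(1+O(\omega)),\qquad x\in I.\tag{2.14}$$
As a function of $x$, the optimizer $\theta_i^*$ is the inverse of $x_i(\cdot)$ on $[x_i(0),x_i(1)]$. It equals $0$ to the left of this interval and $1$ to the right.

Finally, let $\varphi_i$ be the density of $m_i$ at zero under $\mathbb P$, conditionally on $\mathcal F_{i-2}$. The conditional law is Gaussian, with mean $\sum_{l\le i-2}\psi_{i,l}\varepsilon_l$ and variance at least $c$. Hence $\varphi_i\in\mathcal C_i$. For bounded $\mathcal F_{i-2}$-measurable $Z$,
$$\mathbb E[\varphi_iZ]=\kappa_i\,\mathbb E[Z\mid m_i=0],\qquad\kappa_i:=(2\pi(1-v_i))^{-1/2}\to\kappa.$$
Suppose that $Q$ is regular, and that $r\ge0$ is $\mathcal F_{i-1}$-measurable and vanishes for $m_i\notin I$. The uniform bound on the density of a tilt gives
$$\mathbb E^Q[r\mid\mathcal F_{i-2}]=(\varphi_i+O(\omega))\int_Ir\,dx.\tag{2.15}$$

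## 3. Proof of the Main Results

**Proof of Theorem 1.1.** Let $\{0,1\}\subset A\subset[0,1]$ have at most $K+1$ elements, and let $\gamma(A)$ be the sum of the cubes of its consecutive gaps. Then
$$\int_0^1\operatorname{dist}(\theta,A)^2d\theta=\frac{\gamma(A)}{12},\qquad K^{-2}\le\gamma(A)\le1,$$
and $\gamma(A)=K^{-2}$ for $A=\{0,1/K,\dots,1\}$.

Put $r_i^A=u_{i-1}-\max_{\theta\in A}\Phi_i(\theta)$. This vanishes if $\theta_i^*\in\{0,1\}$. Otherwise $m_i\in I$ and $\Phi_i'(\theta_i^*)=0$. In both cases, (2.9) yields
$$r_i^A=\tfrac12(1-p)v_i\delta^2\operatorname{dist}(\theta_i^*,A)^2(1+O(\omega)).\tag{3.1}$$
For $i\ge2$, substitute $x=x_i(\theta)$ and use (2.13). We obtain
$$\int_Ir_i^A\,dx=\frac{(1-p)^2v_i^2}{24}\,\delta^3\gamma(A)(1+O(\omega)).$$
By (2.15), Lemma 2.2 applies with $w_i=\delta^3\gamma(A)$ and $g_i=(1-p)^2v_i^2\varphi_i/24$. Since $\kappa_iv_i^2\to\kappa\nu^2$,
$$\mathcal E_{-p}^Q\Big[\sum_{i\ge2}r_i^A\Big]=(1+o(1))\frac{\kappa\nu^2(1-p)^2}{24}\,\gamma(A)\,n\delta^3,\tag{3.2}$$
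uniformly in $A$ and in the regular law $Q$.

*Lower bound.* Every $A$-valued strategy $\pi$ satisfies $r_i^\pi\ge r_i^A\ge0$, and $Q^\pi$ is regular. The functional $\mathcal E_{-p}^{Q^\pi}$ is monotone, so (2.8), (3.2) and $\gamma(A)\ge K^{-2}$ give the lower bound on $G_n-G_n^K$.

*Upper bound.* Take $A=\{0,1/K,\dots,1\}$, and let $\pi_i$ be the smallest maximizer of $\Phi_i$ over $A$. Then $r_i^\pi=r_i^A$. The first residual is deterministic, and by (3.1) it is $O(\delta^2K^{-2})$. This is $o(n\delta^3K^{-2})$, because $n\delta\to\infty$. Formulas (2.8) and (3.2) complete the proof. ∎

**Proof of Theorem 1.2.** *Threshold rules.* Suppose that, for $i\ge2$,
$$\pi_i=\operatorname{Leb}\{\theta\in[0,1]:z_i(\theta)<m_i\},$$
where $z_i:[0,1]\to I$ is nondecreasing and $\mathcal F_{i-2}$-measurable. The optimizer has this form with $z_i=x_i$. Therefore
$$r_i^\pi=\int_{\pi_i}^{\theta_i^*}\Phi_i'(\theta)\,d\theta=\int_0^1|\Phi_i'(\theta)|\,\mathbf 1_{\{x\text{ is between }x_i(\theta)\text{ and }z_i(\theta)\}}\,d\theta.$$
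This vanishes for $x\notin I$, and it is $O(\delta\omega)$. By (2.14) and Fubini's theorem,
$$\int_Ir_i^\pi\,dx=\frac\delta2(1+O(\omega))\int_0^1\big(x_i(\theta)-z_i(\theta)\big)^2d\theta.\tag{3.3}$$
Since $m_1=0$, (2.11) also gives $r_1^\pi=O(\delta\omega)$ for every strategy.

The sign rule has $z_i=0$. Put $\beta_i=b_i+\delta e_i$. By (2.2), (2.13), (2.15) and (3.3), Lemma 2.2 applies with
$$w_i=\delta\beta_i^2,\qquad g_i=\frac{\varphi_i}{2\beta_i^2}\int_0^1y_i^2\,d\theta.$$
Thus (2.8) gives
$$G_n-J_n(\widehat\pi)=\frac\delta2\sum_{i\ge2}\kappa_i\,\mathbb E\Big[\int_0^1y_i^2\,d\theta\,\Big|\,m_i=0\Big]+O\Big(\delta\omega\Big(1+\sum_i\beta_i^2\Big)\Big).\tag{3.4}$$

By the last assertion of Lemma 2.3, the myopic rule is a threshold rule with
$$z_i(\theta)=x_i(\theta)+p\delta v_i\Theta_i^0+O(\omega b_i).$$
We take $w_i=\delta b_i^2$ and $g_i=\varphi_i(p\delta v_i\Theta_i^0)^2/(2b_i^2)$, and get
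$$G_n-J_n(\widetilde\pi)=\frac{p^2\delta}2\sum_{i\ge2}\kappa_iv_i^2\,\mathbb E[(\delta\Theta_i)^2\mid m_i=0]+O\Big(\delta\omega\Big(1+\sum_ib_i^2\Big)\Big).\tag{3.5}$$

*The case $H<1/2$.* Here $\omega=\delta$ and $\beta_i\le C\delta$, so both error terms are $O(\delta^2+n\delta^4)=o(n\delta^3)$.

Let $\min(i,n-i)\to\infty$. The $k$th term of $\Theta_i$ is $\psi_{i+k,i}$ times a Gaussian distribution function evaluated at $\mu_{i,i+k}$. The variance of this distribution converges to its stationary value, and so do the covariances of the Gaussian vector $(m_i,\mu_{i,i+1},\dots,\mu_{i,i+k})$. The $k$th term is bounded by $|\psi_k|$. Hence the law of $\Theta_i$ given $m_i=0$ converges to the law of $\Theta$ given $\bar m_0=0$.

By symmetry, the limit law has mean $\frac12\sum_{k\ge1}\psi_k=-\frac12$. Its variance is $\chi$. Moreover, $e_i\to0$ and
$$y_i(\theta)/\delta=e_i+v_i\big[(1-p)(\theta-\tfrac12)-p(\Theta_i^0+\tfrac12)\big].$$
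After division by $\delta^2$, the conditional expectations in (3.4) and (3.5) are therefore bounded, and they converge respectively to
$$\nu^2\Big(\frac{(1-p)^2}{12}+p^2\chi\Big)\qquad\text{and}\qquad\frac14+\chi.$$
Averaging over $i$ proves the two limits in (i).

By (2.2), the map $x\mapsto x+p\delta v_i\Theta_i$ is strictly increasing. So $\pi^\circ$ is a threshold rule with $z_i=y_i+O(\delta^2)=x_i+O(\delta^2)$. By (3.3) and (2.15), the conditional means of its residuals are $O(\delta^5)$. Lemma 2.2, with $g_i=0$ and $w_i=\delta^4$, bounds their total contribution by $O(n\delta^5)$.

At the first step, $\pi_1^\circ$ maximizes a primitive of $-\delta y_1$, and $\Phi_1'=-\delta y_1+O(\delta^3)$. So $r_1^{\pi^\circ}=O(\delta^3)$, which is $O(n\delta^5)$ because $n\delta^2\ge1$. This proves (i).

*The case $H>1/2$.* Now $\sum_ib_i^2\le C$ and $y_i=\delta e_i+O(b_i)$, while
$$\sum_i(\delta e_i)^2\sim\frac{H^2}{4H-1}\,n^{2H-1}\to\infty.$$
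By the Cauchy–Schwarz inequality, the terms $O(b_i)$ are negligible in (3.4). The first limit in (ii) follows.

In (3.5) the error is $o(\delta)$. By symmetry, $\mathbb E[\delta\Theta_i\mid m_i=0]=(b_i-\delta)/2$. Since $\sum_iv_ib_i^2=1$, $\max_ib_i\to0$ and $n\delta^2\to0$,
$$\sum_{i\ge2}\kappa_iv_i^2(b_i-\delta)^2/4\to\kappa\nu/4.$$

It remains to show that the conditional variances are negligible. We have $|\mathbb P(m_j>0\mid\mathcal F_{i-1})-\frac12|\le C|\mu_{ij}|$. Given $m_i=0$, the variable $\mu_{ij}$ is centered Gaussian, with variance at most
$$\operatorname{Var}\big(\mathbb E[X_j\mid\mathcal G_{i-1}]\big)=\nu\sum_{l>j-i}\psi_l^2=:\tau_{j-i}^2.$$
Note that $\tau_k\to0$. Splitting $\Theta_i$ at $j=i+k$ and using Minkowski's inequality gives
$$\sum_{i\ge2}\operatorname{Var}(\delta\Theta_i\mid m_i=0)\le C\sum_i(k\delta+\tau_kb_i)^2\le C(k^2n\delta^2+\tau_k^2).$$
Letting $n\to\infty$ and then $k\to\infty$ completes the proof. ∎

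## 4. The Value: Second-Order Terms

**Proof of Theorem 1.3.** By Theorem 1.2, it is enough to expand $J_n(\widehat\pi)$. Write
$$L^{\widehat\pi}=\delta T_n+D_n,\qquad T_n=\sum_iX_i\mathbf 1_{\{m_i>0\}},\qquad D_n=-\delta^2\sum_ie_i\mathbf 1_{\{m_i>0\}}.$$
Then $-\frac12\le D_n\le0$ and $\mathbb E[D_n]\to-\frac14$.

Chigansky and Kleptsyna [3, Corollary 2.4] proved that $v_i-\nu\sim\nu(H-\frac12)^2/i$ for fractional Gaussian noise with $H\ne1/2$. Hence
$$\delta\,\mathbb E[T_n]=\delta\sum_i\sqrt{\frac{1-v_i}{2\pi}}=a_Hn^{1-H}+O(\delta\log n).\tag{4.1}$$
For $p=0$ and $H<1/2$, the theorem's expansions now follow from Theorem 1.2(i).

*The case $H>1/2$.* We have
$$T_n=\frac12\sum_iX_i+\frac12\sum_i|m_i|+\sum_i\varepsilon_i\big(\mathbf 1_{\{m_i>0\}}-\tfrac12\big).$$
After multiplication by $\delta$, the first term has law $N(0,\frac14)$, and the last has variance at most $n\delta^2\to0$.

By Lemma 2.1(a), $0\le\operatorname{Cov}(m_i,m_j)\le\rho(i-j)$, and $\operatorname{Var}(m_i)\ge c$ for $i\ge2$. Expansion in Hermite polynomials, where $|\cdot|$ has no linear term, gives
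$$\operatorname{Var}\Big(\delta\sum_i|m_i|\Big)\le C\delta^2\sum_{i,j}\rho(i-j)^2,\qquad\operatorname{Var}(D_n)\le\frac C{n^2}\sum_{i,j}\rho(i-j).$$
Both bounds tend to zero, since $\delta^2\sum_{i,j}\rho(i-j)=1$, $\rho(k)\to0$ and $n\delta^2\to0$. So $L^{\widehat\pi}-\delta\,\mathbb E[T_n]$ converges in law to $N(-\frac14,\frac14)$.

Its exponential moments of every fixed order are bounded in $n$. Indeed, $\delta\sum_im_i^+$ is $b_l$-Lipschitz in $\varepsilon_l$, so Gaussian concentration applies to it. The martingale $\delta\sum_i\varepsilon_i\mathbf 1_{\{m_i>0\}}$ has conditionally Gaussian increments of total variance at most one, and $D_n$ is bounded. Thus
$$J_n(\widehat\pi)-\delta\,\mathbb E[T_n]\to-\frac14+\frac p8.$$
Now use (4.1) and Theorem 1.2(ii).

*The case $H<1/2$.* The martingale increments of $T_n$ are
$$\Delta_i=\varepsilon_i\mathbf 1_{\{m_i>0\}}+\sum_{j>i}\big(\mathbb E[m_j^+\mid\mathcal F_i]-\mathbb E[m_j^+\mid\mathcal F_{i-1}]\big).$$
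Here $\mathbb E[m_j^+\mid\mathcal F_i]=N_{ij}(\mu_{ij}+\psi_{j,i}\varepsilon_i)$, where $N_{ij}(z)=\mathbb E(z+\xi_{ij})^+$ and $\xi_{ij}$ is centered Gaussian. We have $\xi_{i,i+1}=0$, and $\operatorname{Var}(\xi_{ij})\ge c$ for $j\ge i+2$.

So $\Delta_i$ is $(b_i/\delta)$-Lipschitz in $\varepsilon_i$. The $j$th summand is bounded by $C|\psi_{j,i}|(1+|\varepsilon_i|)$, and it is Lipschitz in $\mu_{ij}$ with a constant of the same size. The last claim uses $|N_{ij}''|\le C$ for $j\ge i+2$, and $|\psi_{i+1,i}|\ge c$ for $j=i+1$.

Let $V_i=\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]$. By these bounds and (2.1), $V_i\in\mathcal C_i$ for each fixed $x$, uniformly in $x$. The conditional density of $x$ is Lipschitz in its mean, in the $L^1$ norm. Therefore $\mathbb E[V_i\mid\mathcal F_{i-2}]\in\mathcal C_i$.

When $\min(i,n-i)\to\infty$, each term of $\Delta_i$, shifted to time zero, converges in $L^2$ to the corresponding term of $\Delta$. Domination by $|\psi_k|$ then gives $\mathbb E[V_i]\to\sigma^2$. On $\{\bar m_0\le0\}$, the variable $\Delta$ is a sum of nonincreasing functions of $\bar\varepsilon_0$, and the one with $k=1$ is not constant. Hence $\sigma^2>0$.

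Let $p\ne0$, and put
$$r_i=p^{-2}\log\mathbb E[e^{p\delta\Delta_i}\mid\mathcal F_{i-1}]=\tfrac12\delta^2V_i+O(\delta^3).$$
These variables are nonnegative, and the density $\prod_i\exp(p\delta\Delta_i-p^2r_i)$ defines a regular law $Q$. By the $L^1$ bound on the density of a tilt,
$$\mathbb E^Q[r_i\mid\mathcal F_{i-2}]=\tfrac12\delta^2\,\mathbb E[V_i\mid\mathcal F_{i-2}]+O(\delta^3).$$
Lemma 2.2 with $w_i=\delta^2$, together with $r_1=O(\delta^2)$, yields
$$\mathcal E_p\big[\delta(T_n-\mathbb E[T_n])\big]=p\,\mathcal E_{p^2}^Q\Big[\sum_ir_i\Big]=\frac{p\sigma^2}2\,n\delta^2+o(n\delta^2).$$
Both $D_n=O(1)$ and $G_n-J_n(\widehat\pi)=O(n\delta^3)$ are $o(n\delta^2)$. In view of (4.1), the proof is complete. ∎

## 5. Discussion of the Three Losses

For $p\ne0$, the exact orders of $G_n-J_n(\pi)$ are as follows.

| Strategy | $H<1/2$ | $H>1/2$ |
|---|---|---|
| Sign rule | $n^{1-3H}$ | $n^{H-1}$ |
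| Myopic rule | $n^{1-3H}$ | $n^{-H}$ |
| Best binary strategy | $n^{1-3H}$ | $n^{1-3H}$ |

The exponent $1-3H$ has a simple source. An interior fraction is optimal only when the forecast falls in an interval of length of order $\delta$. This happens on about $n\delta$ dates, and rounding costs order $\delta^2$ on each of them.

For $H>1/2$ the three losses separate. The sign rule loses mainly because it ignores the drift, and the myopic rule because it ignores hedging. A well-chosen binary strategy accounts for both, and does better than either by a power of $n$.

For $H<1/2$ the losses have the same order, but $\chi$ cancels when the first two are compared. The sign rule has a smaller limiting loss than the myopic rule exactly when the relative risk aversion lies outside $\big[\frac{3-\sqrt3}2,\frac{3+\sqrt3}2\big]$, whatever the value of $H<1/2$.

All statements concern fixed $H$ and $p$ and the uniform grid. We do not claim that the bound $O(n^{1-5H})$ for the corrected rule is sharp.
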